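# On Regression-Based Stopping Times with Lookahead and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In optimal stopping with discount factor $\alpha$, approximate value iteration is known to yield a greedy policy with root-mean-square loss at most $2.17/(1-\alpha)$ times the least approximation error permitted by the basis functions. We determine how far this coefficient can be lowered when the policy may look $k$ steps ahead. For policies without memory, the best coefficient is exactly $\alpha^k/(1-\alpha^{k+1})$. For policies with memory and $k\ge1$, it is $\alpha^k/\sqrt{1-\alpha^{2k}}$ up to universal constants. Policies built from approximate value iteration attain both. In particular, memory and one step of lookahead together lower the order from $(1-\alpha)^{-1}$ to $(1-\alpha)^{-1/2}$, although neither does so alone.

## 1 Introduction

High-dimensional optimal stopping problems, such as those posed by American-style derivatives, are commonly treated by regression. The continuation value function $Q^*$ is approximated by a linear combination $\tilde Q$ of basis functions, and the process is stopped once the payoff reaches $\tilde Q$. This paper concerns how much payoff must be lost when the basis functions cannot represent $Q^*$ exactly.

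Let $\|\cdot\|_\pi$ be the $L_2$ norm of an invariant measure, $\Pi$ the projection onto the span of the basis functions, and
$$\epsilon=\|Q^*-\Pi Q^*\|_\pi .$$
The approximate value iteration algorithm of Tsitsiklis and Van Roy [16] solves $\tilde Q=\Pi F\tilde Q$, where $F$ is the dynamic programming operator. Van Roy [17, Theorem 4] proved that its greedy policy $\tilde\tau$ satisfies
$$\|J^*-J^{\tilde\tau}\|_\pi\le\frac{2.17}{1-\alpha}\,\epsilon, \tag{1.1}$$
where $J^*$ and $J^{\tilde\tau}$ are the optimal and achieved expected payoffs. He also showed that acting greedily on $\Pi Q^*$ itself has worst-case coefficient $1/(1-\alpha)$. We know of no published improvement of (1.1).

The norm in (1.1) is more demanding than the mean loss under $\pi$, since it controls the loss from every initial distribution with a square-integrable density. We will see that, in this norm, no policy that observes only payoffs and basis function values can guarantee a coefficient below $1/(1-\alpha)$, however it is computed. We therefore let the policy apply $F$ up to $k$ times at the states it visits.

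For policies without memory, we find the optimal coefficient exactly. It is $\alpha^k/(1-\alpha^{k+1})$, which is at most $1/((k+1)(1-\alpha))$. For fixed $k$, this is still linear in the horizon $1/(1-\alpha)$.

Our main result is that memory changes the order. For each $k\ge1$, approximate value iteration followed by one convex regression yields a stopping time $\hat\tau$ with
$$\|J^*-J^{\hat\tau}\|_\pi\le\frac{27\,\alpha^k}{\sqrt{1-\alpha^{2k}}}\,\epsilon\le\frac{20}{\sqrt{k(1-\alpha)}}\,\epsilon. \tag{1.2}$$
The assumptions, the norm and the error $\epsilon$ are those of (1.1), and the policy does not need to know $\epsilon$. For $k=1$ it starts from the same fixed point as (1.1). We prove that the first bound in (1.2) is optimal up to a universal factor for every $\alpha$ and every $k\ge1$.

The construction draws on the martingale duality of Rogers [12] and Haugh and Kogan [9]. The closest work in that line is by Desai, Farias and Moallemi [6]. They obtain square-root dependence on the horizon for dual *upper bounds on the value* (see also [4]), and they generate policies by regressing pathwise continuation estimates on basis functions. We use regression targets of the same kind, but a different loss and stopping rule, and our guarantee is for the *policy*. Dual martingales are also used to construct policies in [1, 15]. Our rule weighs a drawdown against a forecast, an idea found in Rokhlin's selling rules [13] and akin to the break-even rule for renting or buying [10]. Periodic policies and multi-step lookahead have been studied for general Markov decision processes in [14] and [8].

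Other work addresses different questions. Finite-time convergence to the fixed point of [16] is established in [3], and optimal approximation factors for linear policy evaluation in [2, 11]. The method of [5] dispenses with basis functions by nesting simulations over the entire horizon.

## 2 Preliminaries

We adopt the model of [17] and then define the classes of policies to be compared.

### 2.1 Problem Formulation

Let $x_0,x_1,\ldots$ be a time-homogeneous Markov process with transition kernel $P$ and a $\sigma$-finite invariant measure $\pi$. Write $E_x$ for expectation given $x_0=x$, and $(Pf)(x)=E_x[f(x_1)]$. We are given a discount factor $\alpha\in(0,1)$, a payoff function $g\in L_2(\pi)$, and basis functions $\phi_1,\ldots,\phi_K\in L_2(\pi)$. Let $\Phi r=\sum_i r_i\phi_i$.

For a function $Y$ of the trajectory, set
$$\|Y\|_\pi^2=\int E_x[Y^2]\,\pi(dx).$$
Invariance gives $\|f(x_t)\|_\pi=\|f\|_\pi$. Statements about trajectories are understood to hold almost surely, for $\pi$-almost every initial state. We will often use the inequality
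$$\Big\|\sup_t|Y_t|\Big\|_\pi^2\le\sum_t\|Y_t\|_\pi^2. \tag{2.1}$$
If $f\in L_2(\pi)$, then $\sum_t\alpha^{2t}f(x_t)^2$ is integrable. Hence $\alpha^tf(x_t)\to0$, and $\sup_t\alpha^t|f(x_t)|$ has finite norm.

### 2.2 The Value Functions

For a stopping time $\tau$, let $J^\tau(x)=E_x[\alpha^\tau g(x_\tau)]$, with payoff zero when $\tau=\infty$. Let $J^*=\sup_\tau J^\tau$ and $Q^*=\alpha PJ^*$. These functions belong to $L_2(\pi)$. Define $FQ=\alpha P\max(g,Q)$. We use the following standard facts [16, 17]:
$$J^*=\max(g,Q^*),\qquad \|Pf\|_\pi\le\|f\|_\pi,\qquad \|FQ-FQ'\|_\pi\le\alpha\|Q-Q'\|_\pi .$$
In particular, $FQ^*=Q^*$.

### 2.3 Lookahead and Memory

Let $\mathbb G_0$ be the $\sigma$-algebra on the state space generated by $g,\phi_1,\ldots,\phi_K$. Let $\mathbb G_{j+1}$ be generated by $\mathbb G_j$ and the functions $P(\cdot,A)$, $A\in\mathbb G_j$. Thus $\mathbb G_k$ describes the tree of payoffs, basis function values and probabilities within $k$ steps of a state. By induction, $F^j\Phi r$ is $\mathbb G_j$-measurable.

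A stopping time has *depth* $k$ if each event $\{\tau\le t\}$ belongs to the $\sigma$-algebra generated by the events $\{x_u\in A\}$ with $u\le t$ and $A\in\mathbb G_k$. It is *memoryless of depth* $k$ if $\tau=\inf\{t\mid x_t\in A_t\}$ for some sets $A_t\in\mathbb G_k$. The greedy policies of [16, 17] are memoryless of depth zero.

**Lemma 1** *Suppose that the first $k$ transitions from each of two states are deterministic, and that $g,\phi_1,\ldots,\phi_K$ agree along the two paths at times $0,\ldots,k$. Then no set in $\mathbb G_k$ separates the two states.*

**Proof:** The case $k=0$ is immediate. For $k\ge1$, the induction hypothesis shows that $\mathbb G_{k-1}$ separates neither the two states nor their successors. Hence $P(\cdot,A)$ agrees at the two states for every $A\in\mathbb G_{k-1}$. ■

## 3 Objectives

For each class of stopping times, we seek the smallest multiple of $\epsilon$ that bounds the loss on all problem instances. This section gives lower bounds, which apply even to stopping times designed with full knowledge of the instance. Rescaling $\pi$ does not affect the ratio of loss to $\epsilon$, so we leave $\pi$ unnormalized.

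### 3.1 Stopping without Memory or without Lookahead

The first result shows that neither resource alone removes the linear dependence on the horizon.

**Theorem 1** *For all $\alpha\in(0,1)$, $k\ge0$ and $\theta<1$, there is a finite-state instance with $\epsilon>0$ on which every memoryless stopping time of depth $k$ satisfies*
$$\|J^*-J^\tau\|_\pi\ge\theta\,\frac{\alpha^k}{1-\alpha^{k+1}}\,\epsilon.$$
*If $k=0$, the same holds for every stopping time of depth zero.*

**Proof:** The chain has two components. The first is a deterministic cycle $c_0\to c_1\to\cdots\to c_k\to c_0$. In the second, $a_0\to\cdots\to a_k$ deterministically, $a_k$ moves to $a_0$ or to a state $b$ with equal probabilities, and $b\to a_0$. For any $\lambda>0$, an invariant measure is given by $\pi(c_i)=1$, $\pi(a_i)=\lambda$ and $\pi(b)=\lambda/2$.

Fix $\gamma>0$. Let
$$g(a_0)=g(c_0)=1,\qquad g(b)=(1+\gamma)(2\alpha^{-k-1}-1),$$
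and let $g=0$ elsewhere. The basis functions are the indicators of $\{b\}$ and of the pairs $\{a_i,c_i\}$. Bellman's equation is solved by
$$Q^*(a_i)=\alpha^{-i}(1+\gamma),\qquad Q^*(b)=\alpha(1+\gamma),\qquad Q^*(c_i)=\alpha^{k+1-i}.$$
Put $S=(\sum_{i=0}^k\alpha^{-2i})^{1/2}$. Fitting $Q^*$ exactly on the second component shows that, whatever the value of $\lambda$,
$$0<\epsilon\le(1+\gamma-\alpha^{k+1})S. \tag{3.1}$$
By Lemma 1, $\mathbb G_k$ does not separate $a_0$ from $c_0$. Fix an integer $m>k$ and consider two cases.

First suppose that, started from some $c_i$, the policy stops at $c_0$ at a time $t\le m$. Started from $a_i$, the process avoids $b$ through time $t$ with probability at least $2^{-m}$, and on that event $x_t=a_0$. On the same event $\tau\le t$. For a memoryless policy, this is because $c_0\in A_t$ implies $a_0\in A_t$. For a policy of depth zero, it is because the two paths produce the same observations. Now $J^*-g\ge\gamma$ at every $a_j$, and $\alpha^tJ^*(x_t)$ is a bounded supermartingale. Therefore
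$$J^*(a_i)-J^\tau(a_i)\ge E_{a_i}[\alpha^\tau(J^*-g)(x_\tau)]\ge\gamma(\alpha/2)^m,$$
and $\|J^*-J^\tau\|_\pi\ge\sqrt\lambda\,\gamma(\alpha/2)^m$.

Otherwise, $J^\tau(c_i)\le\alpha^m\le\alpha^{m-k}J^*(c_i)$ for every $i$. Since $\sum_iJ^*(c_i)^2=\alpha^{2k}S^2$, (3.1) gives
$$\|J^*-J^\tau\|_\pi\ge\frac{(1-\alpha^{m-k})\,\alpha^k}{1+\gamma-\alpha^{k+1}}\,\epsilon .$$
Choose $\gamma$ small and $m$ large to obtain the claim in the second case. Then choose $\lambda$ large to obtain it in the first. ■

### 3.2 Stopping with Memory and Lookahead

When both resources are available, a weaker obstruction remains. A decision that arises about once per horizon may depend on a payoff just beyond the policy's view.

**Theorem 2** *For all $\alpha\in(0,1)$ and $k\ge1$, there is a finite-state instance with $\epsilon>0$ on which every stopping time of depth $k$ satisfies*
$$\|J^*-J^\tau\|_\pi\ge\frac14\,\frac{\alpha^k}{\sqrt{1-\alpha^{2k}}}\,\epsilon.$$

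**Proof:** The states are $w$ and $(i,\pm)$ for $0\le i\le k+1$. The process remains at $w$ with probability $\alpha$, and otherwise moves to $(0,+)$ or $(0,-)$ with equal probabilities. It moves from $(i,\pm)$ to $(i+1,\pm)$ for $i\le k$, and from $(k+1,\pm)$ to $w$. Take $\pi(w)=1/(1-\alpha)$ and $\pi(i,\pm)=1/2$. Let
$$g(0,\pm)=3,\qquad g(k+1,\pm)=\alpha^{-k-1}(3\pm1),$$
and let $g=0$ elsewhere. The basis functions are the indicators of $\{w\}$ and of the pairs $\{(i,+),(i,-)\}$.

Let $T=\inf\{t\mid x_t\ne w\}$ and $\rho=E_w[\alpha^T]=\alpha/(1+\alpha)$. Bellman's equation is solved by
$$Q^*(w)=\tfrac72\rho,\qquad Q^*(i,\pm)=\alpha^{-i}(3\pm1)\ \ (i\le k),\qquad Q^*(k+1,\pm)=\tfrac72\alpha\rho .$$
Consequently,
$$\epsilon^2=\sum_{i=0}^k\alpha^{-2i}=\frac{1-\alpha^{2k+2}}{\alpha^{2k}(1-\alpha^2)}\le\frac{2(1-\alpha^{2k})}{\alpha^{2k}(1-\alpha^2)}.$$

By Lemma 1, $\mathbb G_k$ does not separate $(0,+)$ from $(0,-)$. The policy thus makes the same initial decision at both states, and loses at least $1$ at one of them.

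Started from $w$, whether $\tau<T$, $\tau=T$ or $\tau>T$ is determined by $T$ alone, and the sign of $x_T$ is independent of $T$. In each case the expected payoff given $T$ is at most $3\alpha^T$. Hence $J^*(w)-J^\tau(w)\ge\rho/2$. It follows that
$$\|J^*-J^\tau\|_\pi^2\ge\frac12+\frac{\rho^2}{4(1-\alpha)}=\frac1{1-\alpha^2}\left(\frac{1-\alpha^2}2+\frac{\alpha^2}{4(1+\alpha)}\right)\ge\frac1{8(1-\alpha^2)}.$$
Comparison with the bound on $\epsilon^2$ completes the proof. ■

## 4 Approximate Value Iteration

We now match both lower bounds. Consider approximate value iteration with $n\ge1$ applications of $F$ per projection:
$$\tilde Q=\Pi F^n\tilde Q .$$
The solution exists and is unique because $\Pi F^n$ is a contraction. For $j\ge0$, define
$$Q_j=F^j\tilde Q,\qquad J_j=\max(g,Q_j),\qquad e_j=Q_j-Q^*,\qquad d_j=J_j-J^*.$$
For real numbers $z,a,b$,
$$\max(z,a)-\max(z,b)\ \text{ lies between }0\text{ and }a-b. \tag{4.1}$$
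Thus $d_j$ lies pointwise between $0$ and $e_j$. Also, $e_{j+1}=\alpha Pd_j$.

The fixed point equation enters only through the following lemma, which adapts the Pythagorean argument of [16, 17].

**Lemma 2** *If $\tilde Q=\Pi F^n\tilde Q$, then $\|e_0\|_\pi^2\le\epsilon^2+\|e_n\|_\pi^2$.*

**Proof:** We have $e_0=\Pi e_n+(\Pi Q^*-Q^*)$. The two terms are orthogonal, and $\|\Pi e_n\|_\pi\le\|e_n\|_\pi$. ■

### 4.1 Periodic Greedy Policies

Take $n=k+1$, act greedily with respect to $Q_k,Q_{k-1},\ldots,Q_0$ in turn, and repeat. This policy is memoryless of depth $k$. By Theorem 1, the coefficient in the next result cannot be lowered within that class.

**Theorem 3** *Let $k\ge0$. If $\tilde Q=\Pi F^{k+1}\tilde Q$ and $\tilde\tau=\inf\{t\mid g(x_t)\ge Q_{k-(t\bmod(k+1))}(x_t)\}$, then*
$$\|J^*-J^{\tilde\tau}\|_\pi\le\frac{\alpha^k}{1-\alpha^{k+1}}\,\epsilon.$$

**Proof:** Let $\beta=\alpha^{k+1}$ and $\ell=J^*-J^{\tilde\tau}$. Fix an initial state $x$ and define
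$$V(\tau,Q)=E_x\big[\alpha^\tau g(x_\tau)\mathbf 1(\tau\le k)+\alpha^kQ(x_k)\mathbf 1(\tau>k)\big].$$
By backward induction, $\tilde\tau$ maximizes $V(\cdot,\tilde Q)$, with value $J_k(x)$. Likewise, $\tau^*=\inf\{t\mid g(x_t)\ge Q^*(x_t)\}$ maximizes $V(\cdot,Q^*)$, with value $J^*(x)$. Periodicity gives $V(\tilde\tau,\alpha PJ^{\tilde\tau})=J^{\tilde\tau}(x)$. Set
$$I=\mathbf 1(\tilde\tau>k),\quad I^*=\mathbf 1(\tau^*>k),\quad Y=\alpha^ke_0(x_k),\quad W=\beta(P\ell)(x_k),\quad d=d_k(x).$$
The three facts about $V$ yield
$$E_x[I^*Y]\le d\le E_x[IY],\qquad \ell(x)=E_x[I(Y+W)]-d.$$

Let $I'$ equal $I$ or $I^*$ according to an independent coin toss, with the bias chosen so that $d=E_x[I'Y]$. Put $Y'=Y-\beta dI'$. Then
$$E_x[(Y')^2]\le E_x[Y^2]-2\beta d^2+\beta^2d^2 .$$
Since $(I-I')I'=-(1-I)I'$,
$$\ell(x)=E_x\big[(I-I')Y'+\big(IW-\beta d(1-I)I'\big)\big].$$
At most one of the terms $IW$ and $\beta d(1-I)I'$ is nonzero. Jensen's inequality and $(a+b)^2\le a^2/(1-\beta)+b^2/\beta$ therefore give
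$$\ell(x)^2\le\frac{E_x[(Y')^2]}{1-\beta}+\beta d^2+\frac{E_x[W^2]}\beta\le\frac{E_x[Y^2]-\beta d^2}{1-\beta}+\frac{E_x[W^2]}\beta .$$
Integrate over $x$, using $\beta\ge\beta^2$ and $\|W\|_\pi\le\beta\|\ell\|_\pi<\infty$, to obtain
$$(1-\beta)^2\|\ell\|_\pi^2\le\alpha^{2k}\big(\|e_0\|_\pi^2-\alpha^2\|d_k\|_\pi^2\big).$$
Because $\|e_{k+1}\|_\pi\le\alpha\|d_k\|_\pi$, Lemma 2 bounds the right-hand side by $\alpha^{2k}\epsilon^2$. ■

### 4.2 Drawdown Policies

The loss in Theorem 1 arises from repeating a small mistake over a whole horizon. We now construct a policy that detects the accumulating cost.

Fix $k\ge1$, let $\tilde Q=\Pi F^k\tilde Q$, and let $\mathcal N=\{0,k,2k,\ldots\}$. Define a martingale by $M_0=0$ and, for $t=s+i$ with $s\in\mathcal N$ and $1\le i\le k$,
$$M_t-M_{t-1}=\alpha^t\big(J_{k-i}(x_t)-(PJ_{k-i})(x_{t-1})\big).$$
The *hedged payoff* and its future supremum are
$$Z_t=\alpha^tg(x_t)-M_t,\qquad R_t=\sup_{u>t}Z_u .$$
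The martingale is bounded in $L_2$, so $Z_t$ converges to $Z_\infty=-M_\infty$. Optional stopping gives
$$J^\tau(x)=E_x[Z_\tau]\quad\text{for every stopping time }\tau. \tag{4.2}$$

The policy uses a forecast of $R_t$. For $s\in\mathcal N$ and $0\le i\le k$, let
$$B_{s,i}=\alpha^{s+i}Q_{k-i}(x_{s+i})-M_{s+i}.$$
A second weight vector $r$ corrects these values once every $k$ steps. Define $O_0^r=0$ and $O_s^r=\alpha^s(\Phi r-Q_k)(x_s)$ for $s>0$, and set
$$C^r_{s+i}=B_{s,i}+O^r_s,\qquad s\in\mathcal N,\ 0\le i<k .$$
For $k=1$ and $t\ge1$, this is simply $C_t^r=\alpha^t(\Phi r)(x_t)-M_t$.

The *drawdown policy* stops when the forecast is no higher than the midpoint between the hedged payoff and its running maximum:
$$\hat\tau_r=\inf\Big\{t\ \Big|\ C_t^r\le\tfrac12\big(Z_t+\max_{u\le t}Z_u\big)\Big\}.$$
It evaluates only $g$, $\Phi r$ and $Q_0,\ldots,Q_k$ at visited states, so it has depth $k$. Its memory is a fixed number of scalars.

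The weights are chosen by the regression
$$\min_{r\in\Re^K}\|\Gamma_r\|_\pi,\qquad\text{where }\ \Gamma_r=\sup_{t\ge0}|C_t^r-R_t|. \tag{4.3}$$
The objective is finite, by (2.1) and Doob's inequality. It is convex because $C_t^r$ is affine in $r$ and $R_t$ does not depend on $r$. It depends on $r$ only through $\Phi r$ and is at least $\alpha^k\|\Phi r\|_\pi-\|M_k+R_k\|_\pi$, so the minimum is attained.

The analysis consists of four lemmas. The first is deterministic. It shows that the policy nearly attains the hindsight maximum without knowing how accurate its forecasts are.

**Lemma 3** *For every $r$, $\ \sup_tZ_t-Z_{\hat\tau_r}\le6\,\Gamma_r$.*

**Proof:** Drop $r$ from the notation, and let $m=R_{-1}=\sup_{t\ge0}Z_t$. We claim that
$$R_t\ge m-2\Gamma\qquad\text{for }-1\le t<\hat\tau .$$
This holds at $t=-1$, and it passes from $t-1$ to $t$ if $R_t=R_{t-1}$. If $R_t<R_{t-1}$, then $R_t<Z_t$, and so $\max_{u\le t}Z_u=m$. Because $t<\hat\tau$,
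$$2(R_t+\Gamma)\ge2C_t>Z_t+m>R_t+m,$$
which proves the claim.

If $\hat\tau=\infty$, then $Z_\infty=\lim_tR_t\ge m-2\Gamma$. Otherwise, $\max(Z_{\hat\tau},R_{\hat\tau})=R_{\hat\tau-1}\ge m-2\Gamma$. So either $Z_{\hat\tau}\ge m-2\Gamma$ or $C_{\hat\tau}\ge m-3\Gamma$. In the latter case the stopping condition gives $Z_{\hat\tau}\ge2C_{\hat\tau}-m\ge m-6\Gamma$. ■

It remains to bound the optimal value of (4.3). Let
$$M_t^*=\sum_{u=1}^t\alpha^u\big(J^*(x_u)-(PJ^*)(x_{u-1})\big),\qquad X_t=M_t^*-M_t .$$
For $s\in\mathcal N$, let $D_s=\alpha^{s+k}e_0(x_{s+k})-\alpha^se_k(x_s)$. Finally, define $\omega,\sigma\ge0$ by
$$\omega^2=\frac{\alpha^{2k}\epsilon^2}{1-\alpha^{2k}},\qquad \sigma^2=\frac{\alpha^{2k}\|e_0\|_\pi^2-\|e_k\|_\pi^2}{1-\alpha^{2k}}.$$
The last expression is nonnegative because $F$ is an $\alpha$-contraction.

The error of approximate value iteration can greatly exceed $\epsilon$. The second lemma shows that its fluctuation over $k$ steps is nonetheless of order $\epsilon$.

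**Lemma 4** *We have*
$$\sigma^2+\|e_k\|_\pi^2\le\omega^2,\qquad \|X_\infty\|_\pi\le\sigma,\qquad \sum_{s\in\mathcal N}\|D_s\|_\pi^2\le2\sigma^2 .$$

**Proof:** The first inequality follows on substituting Lemma 2 into the definition of $\sigma^2$.

For the second, orthogonality of martingale increments gives
$$\begin{aligned}\|X_\infty\|_\pi^2&=\frac1{1-\alpha^{2k}}\sum_{i=1}^k\alpha^{2i}\big(\|d_{k-i}\|_\pi^2-\|Pd_{k-i}\|_\pi^2\big)\\&\le\frac1{1-\alpha^{2k}}\sum_{i=1}^k\big(\alpha^{2i}\|e_{k-i}\|_\pi^2-\alpha^{2i-2}\|e_{k-i+1}\|_\pi^2\big)=\sigma^2 .\end{aligned}$$

For the third, write $f^\pm=\max(\pm f,0)$. We have $e_{j+1}^\pm\le\alpha Pd_j^\pm\le\alpha Pe_j^\pm$, and so $0\le e_k^\pm\le\alpha^kP^ke_0^\pm$. For either sign,
$$\begin{aligned}\|\alpha^ke_0^\pm(x_k)-e_k^\pm(x_0)\|_\pi^2&=\alpha^{2k}\|e_0^\pm\|_\pi^2-2\langle e_k^\pm,\alpha^kP^ke_0^\pm\rangle_\pi+\|e_k^\pm\|_\pi^2\\&\le\alpha^{2k}\|e_0^\pm\|_\pi^2-\|e_k^\pm\|_\pi^2 .\end{aligned}$$
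Since $(a-b)^2\le2a^2+2b^2$, it follows that $\|D_0\|_\pi^2\le2(1-\alpha^{2k})\sigma^2$. Invariance gives $\|D_s\|_\pi=\alpha^s\|D_0\|_\pi$, and we sum over $s$. ■

The third lemma bounds the error of the ideal forecast $C_t^*=\alpha^tQ^*(x_t)-M_t$. It combines the pathwise optimality of the Doob martingale [9, 12, 15] with a form of the Dubins–Schwarz inequality [7]. We include proofs of both.

**Lemma 5** *We have $\ \big\|\sup_t|C_t^*-R_t|\big\|_\pi\le2\sigma$.*

**Proof:** Let $A_t=\alpha^tQ^*(x_t)-M_t^*$ and $Z_t^*=\alpha^tg(x_t)-M_t^*$. Then
$$\max(Z_t^*,A_t)=\alpha^tJ^*(x_t)-M_t^*=A_{t-1}.$$
Iterating, and using $A_t-Z_t^*\to0$, gives $A_t=\sup_{u>t}Z_u^*$. Now $Z_u=Z_u^*+X_u$ and $C_t^*=A_t+X_t$. Hence both $R_t-A_t$ and $C_t^*-A_t$ lie between $\inf_uX_u$ and $\sup_uX_u$, and
$$\sup_t|C_t^*-R_t|\le\big(\sup_uX_u-X_\infty\big)+\big(X_\infty-\inf_uX_u\big).$$

Let $N_t=\max_{u\le t}X_u-X_t$. Then $N_0=0$ and $N_t=(N_{t-1}-(X_t-X_{t-1}))^+$. The martingale property gives
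$$\|N_t\|_\pi^2\le\|N_{t-1}\|_\pi^2+\|X_t-X_{t-1}\|_\pi^2 .$$
By Fatou's lemma and Lemma 4, $\|\sup_uX_u-X_\infty\|_\pi\le\|X_\infty\|_\pi\le\sigma$. The same argument applies to $-X$. ■

The last lemma shows that the weights of $\Pi Q^*$ give a small objective value in (4.3). They serve only for comparison and are never computed.

**Lemma 6** *If $\Phi r^*=\Pi Q^*$, then $\|\Gamma_{r^*}\|_\pi\le(3+\sqrt2)\,\omega$. If moreover $k=1$, then $\|\Gamma_{r^*}\|_\pi\le3\omega$.*

**Proof:** Fix $s\in\mathcal N$. For $1\le i\le k$, the definition of $M$ gives
$$\max(Z_{s+i},B_{s,i})=\alpha^{s+i}J_{k-i}(x_{s+i})-M_{s+i}=B_{s,i-1}.$$
Also, $\max(Z_{s+i},R_{s+i})=R_{s+i-1}$. By (4.1), the sequence $B_{s,i}-R_{s+i}$, $0\le i\le k$, is monotone. Adding $O_s^{r^*}$ preserves monotonicity, so it suffices to examine $i=0$ and $i=k$.

Let $U_s=O_s^{r^*}+\alpha^se_k(x_s)$. The two end values are
$$\begin{aligned}B_{s,0}+O_s^{r^*}-R_s&=(C_s^*-R_s)+U_s,\\ B_{s,k}+O_s^{r^*}-R_{s+k}&=(C_{s+k}^*-R_{s+k})+U_s+D_s .\end{aligned}$$
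Therefore
$$\Gamma_{r^*}\le\sup_t|C_t^*-R_t|+\sup_{s\in\mathcal N}|U_s|+\sup_{s\in\mathcal N}|D_s|. \tag{4.4}$$

We have $U_0=e_k(x_0)$ and $U_s=\alpha^s(\Pi Q^*-Q^*)(x_s)$ for $s>0$. By Lemma 4, $\sigma\le\omega$ and
$$\sum_{s\in\mathcal N}\|U_s\|_\pi^2=\|e_k\|_\pi^2+\omega^2\le2\omega^2-\sigma^2\le(2\omega-\sigma)^2 .$$
Applying (2.1) and Lemmas 4 and 5 to (4.4) yields
$$\|\Gamma_{r^*}\|_\pi\le2\sigma+(2\omega-\sigma)+\sqrt2\,\sigma\le(3+\sqrt2)\,\omega .$$
When $k=1$, the forecasts involve only $i=0$, so the last term of (4.4) can be omitted. ■

We can now prove the main result.

**Theorem 4** *Let $k\ge1$ and $\tilde Q=\Pi F^k\tilde Q$. If $\hat r$ solves (4.3) and $\hat\tau=\hat\tau_{\hat r}$, then*
$$\|J^*-J^{\hat\tau}\|_\pi\le\frac{27\,\alpha^k}{\sqrt{1-\alpha^{2k}}}\,\|Q^*-\Pi Q^*\|_\pi .$$
*For $k=1$, the constant $27$ can be replaced by $18$.*

**Proof:** By (4.2), $J^*(x)\le E_x[\sup_tZ_t]$. For any $r$, Lemma 3 then gives
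$$0\le J^*(x)-J^{\hat\tau_r}(x)\le E_x\big[\sup_tZ_t-Z_{\hat\tau_r}\big]\le6E_x[\Gamma_r].$$
Squaring, applying Jensen's inequality and integrating, we obtain
$$\|J^*-J^{\hat\tau_r}\|_\pi\le6\|\Gamma_r\|_\pi. \tag{4.5}$$
Since $\|\Gamma_{\hat r}\|_\pi\le\|\Gamma_{r^*}\|_\pi$ and $6(3+\sqrt2)<27$, Lemma 6 completes the proof. ■

The second inequality in (1.2) follows from $\alpha^{-2k}-1\ge2k(1-\alpha)$. Theorem 2 shows that no stopping time of depth $k$ can improve on Theorem 4 in the worst case by more than a universal factor.

To compare with (1.1), take $k=1$. The fixed point is then the one analyzed in [17], and Theorem 4 gives
$$\|J^*-J^{\hat\tau}\|_\pi\le\frac{13}{\sqrt{1-\alpha}}\,\|Q^*-\Pi Q^*\|_\pi .$$
As $\alpha\to1$, this is a vanishing fraction of (1.1), and also of the worst-case loss from acting greedily on $\Pi Q^*$. For moderate horizons Theorem 3 is the better bound. At depth one its coefficient is $\alpha/(1-\alpha^2)$, which is below $0.5/(1-\alpha)$ for every $\alpha$, and Theorem 4 overtakes it once $1-\alpha^2<1/324$.

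Inequality (4.5) holds for every $r$, and its right-hand side does not involve $Q^*$. It can therefore be estimated from simulated trajectories to certify a given policy. It also shows that solving (4.3) to within $\delta$ adds at most $6\delta$ to the bound.

## 5 Conclusion

The best coefficients in a bound of the form (1.1) are as follows.

| Lookahead | Without memory | With memory |
|---|---|---|
| $k=0$ | $1/(1-\alpha)$ | $1/(1-\alpha)$ |
| $k\ge1$ | $\alpha^k/(1-\alpha^{k+1})$ | between $\tfrac14$ and $27$ times $\alpha^k/\sqrt{1-\alpha^{2k}}$ |

Each upper bound is attained from a fixed point of approximate value iteration, without access to $Q^*$ or its projection.

The gains have a computational price. The drawdown policy needs a second, convex regression in $K$ variables. A policy of depth $k$ also solves a $k$-step stopping problem at each decision. For $k=1$ this is a single conditional expectation. In general its cost can be exponential in $k$, though it does not grow with $1/(1-\alpha)$.

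Like (1.1), our bounds concern exact fixed points and exact expectations. We have not analyzed the effect of replacing these by sample estimates, nor determined the optimal constant for policies with memory and lookahead.
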